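\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,natbib,algorithm,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\AAA}{\mathcal A}
\newcommand{\DDD}{\mathcal D}
\newcommand{\RRR}{\mathcal R}
\newcommand{\III}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\error}{error}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Cells}{Cells}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Lift}{Lift}
\newcommand{\Main}{\texttt{Main}}
\newcommand{\Cover}{\texttt{Cover}}
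\newcommand{\Purified}{\texttt{Purified}}

\title{Private Everlasting Prediction Without $\delta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private everlasting predictor (PEP), as defined by Naor et al.\ [2023], answers an unbounded stream of classification queries while protecting both its training set and the queries. The published constructions satisfy $(\eps,\delta)$-differential privacy with $\delta>0$. Stemmer [2024] pointed out that this ties their sample complexity to the length of the stream, unless the privacy definition is relaxed. We ask whether $\delta$ can be removed altogether, and show that the answer depends on the concept class.
\begin{itemize}
\item {\bf Geometric classes do not need $\boldsymbol\delta$.} For every $\eps>\ln 2$, every semialgebraic class has a PEP with {\em pure} $\eps$-differential privacy. For rectangles, decision-stumps and halfspaces over the reals, which cannot be privately learned even with $\delta>0$, the sample complexity is polynomial in the dimension and the constant $\ln 2$ is optimal.
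\item {\bf General classes do.} There is a class of VC dimension at most $5$ for which {\em no} value of $\eps$, however large, permits pure everlasting prediction to arbitrary accuracy. For every fixed $\eps$ it requires $\Omega(\log\frac1\delta)$ examples. So under the original privacy definition, no generic construction can be independent of the time horizon.
\end{itemize}
\end{abstract}

\section{Introduction}

A {\em private learner} \citep{KLNRS} turns labeled examples into a hypothesis that is accurate on fresh examples and reveals little about any one of its inputs. The second requirement is formalized by differential privacy.

\begin{definition}[\citealp{DMNS}]
A randomized algorithm $\AAA$ is {\em $(\eps,\delta)$-differentially private} if $\Pr[\AAA(S)\in E]\leq e^\eps\Pr[\AAA(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ that differ by the addition or removal of one element. The guarantee is called {\em pure} when $\delta=0$.
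\end{definition}

Many basic classes, starting with thresholds on the real line, have no private learner \citep{BNSV,ABLMM}. \citet{DF} proposed to keep the hypothesis hidden and only answer prediction queries, and \citet{NNSY} showed that this can go on forever. Their {\em private everlasting predictor} (PEP) retrains itself on the queries it receives, and protects these queries as well.

\begin{theorem}[\citealp{NNSY}, informal]\label{thm:nnsy}
For all $\eps,\delta>0$, every class of finite VC dimension has an $(\eps,\delta)$-private everlasting predictor with arbitrarily small error. Its sample complexity is polylogarithmic in $1/\delta$.
\end{theorem}

The parameter $\delta$ is more troublesome here than elsewhere in differential privacy. As \citet{Stemmer} observed, an algorithm may publish each query with probability $\delta$, so serving $T$ queries safely requires $\delta\ll1/T$. The training set must then grow with $T$. Stemmer avoided this by relaxing the definition so that $\delta$ decays over time, and gave constructions for rectangles and decision-stumps under the relaxed definition.

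The most direct solution would be to take $\delta=0$, but there is a basic obstacle. An everlasting predictor gains one data point per query, so $n$ points must pay for at least $n$ answers. With $\delta>0$ the privacy loss grows as the square root of the number of answers, and this is affordable once $n$ is large. With $\delta=0$ composition is linear. The loss is then a large constant, depending on the class and on the accuracy, and increasing $n$ does not reduce it.

\subsection{Our Contributions}

Our first result overcomes this obstacle for the standard geometric classes.

\begin{theorem}[informal]\label{thm:introUpper}
Let $\eps>\ln2$. Every semialgebraic class has an $(\eps,0)$-private everlasting predictor with error $\alpha$ and failure probability $\beta$, using $\poly(\frac1\alpha,\frac1{\eps-\ln2},\log\frac1\beta)$ examples. For axis-aligned rectangles and halfspaces in $\R^d$ the bound is also polynomial in $d$, and for decision-stumps it is polynomial in $\log d$.
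\end{theorem}

Thus, with $\eps=1$ say, a finite training set supports infinitely many halfspace predictions with no chance of a privacy failure. Only the queries pay the $\ln 2$; the loss of the training examples can be made arbitrarily small. A short packing argument (Proposition~\ref{prop:ln2}) shows that for the classes just named $\ln 2$ cannot be replaced by a smaller constant. In particular, pure privacy cannot be amplified in this model by taking more examples.

\paragraph{An impossibility result for every $\boldsymbol\eps$.}
Theorems~\ref{thm:nnsy} and~\ref{thm:introUpper} suggest that some constant $\eps$ should work for all VC classes. Our second result refutes this, even if the constant may depend on the class.

\begin{theorem}[informal]\label{thm:introLower}
There is a class of VC dimension at most $5$ such that for every $\eps$, at a small enough constant error, every $(\eps,\delta)$-private everlasting predictor needs $\Omega_\eps(\log\frac1\delta)$ examples. With $\delta=0$, error $\alpha$ forces $\eps=\Omega(\log\log\frac1\alpha)$, regardless of the number of examples.
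\end{theorem}

Taking $\delta\leq1/T$ gives a lower bound of $\Omega_\eps(\log T)$. The dependence on the horizon that Stemmer found in the known constructions is therefore unavoidable for generic constructions under the original definition.

\paragraph{Related work and techniques.}
\citet{Yan} answers $T$ adversarial queries from a sample of size polylogarithmic in $T$, without protecting the queries. \citet{Sanyal} obtains horizon-independent mistake bounds for Littlestone classes when the true label is revealed after each query. Both use $\delta>0$.

Our predictor follows the phase structure of \citet{NNSY}, including the relabeling step of \citet{BNS}, and averages over subsamples as in \citet{DF}. Removing $\delta$ by mixing in a little of the uniform distribution is a known device (see, e.g., \citealp{LWMW}), but for $m$ answers it needs $\delta<2^{-m}$. The new ingredient is a private online process that takes the place of the uniform distribution. It uses maximized likelihoods as in universal coding \citep{Shtarkov,LAR}, and distal cell decompositions \citep{CS,CGS}.

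Our lower bound hides injected queries among honest ones, a theme of the work on adversarial injections \citep{GHMS,EG}. We build the hard class from the replicated secret sharing scheme of \citet{ISN}.

\paragraph{What remains open.}
Unlike the constructions of \citet{Stemmer}, ours is not computationally efficient and is not robust: privacy holds against arbitrary queries, but accuracy requires i.i.d.\ queries. We do not know whether either limitation is necessary. We also do not have an exact description of the classes for which some constant $\eps$ suffices.

\section{Preliminaries}

\paragraph{Notation.}
We write $\log$ for $\log_2$, and $u\approx_\eps v$ if $e^{-\eps}v\leq u\leq e^\eps v$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. A randomized hypothesis is a function $h:X\to[0,1]$ giving the probability of answering $1$, and $\error_\DDD(c,h)=\E_{x\sim\DDD}|c(x)-h(x)|$. We make the usual measurability assumptions.

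\subsection{Preliminaries from private prediction}

\begin{definition}[\citealp{NNSY,Stemmer}]\label{def:pep}
A {\em prediction oracle} receives a labeled dataset $S$. In every round it then selects a hypothesis, receives a query, and answers using that hypothesis. A round may be {\em empty}, in which case the query is $\bot$ and there is no answer. The oracle is an {\em $(\alpha,\beta,\eps,\delta,n)$-PEP} for a class $C$ if it satisfies the following.
\begin{itemize}
\item {\bf Utility.} Let $c\in C$ and let $\DDD$ be a distribution. If $S$ consists of $n$ i.i.d.\ points from $\DDD$ labeled by $c$, and the queries are i.i.d.\ from $\DDD$, then with probability at least $1-\beta$ all selected hypotheses have error at most $\alpha$.
\item {\bf Privacy.} An adversary chooses $S$ and then chooses the queries adaptively. It marks one training example or one query as the challenge, and sees all answers except the answer to the challenge. In one world the challenge is given to the oracle. In the other it is removed from $S$ or replaced by $\bot$. For every adversary and every finite number of rounds, the views in the two worlds are $(\eps,\delta)$-indistinguishable.
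\end{itemize}
\end{definition}

This is the privacy game of \citet{Stemmer}, where we explicitly let the adversary leave any round empty. The optimality of $\ln2$ refers to this convention. Forbidding empty rounds, or replacing the challenge instead of removing it, affects $\eps$ in our results by at most a factor of $2$, since a fixed dummy point can stand in for $\bot$.

A {\em transcript} $z$ is a sequence of queries with answers. For an online algorithm $\AAA$, let $\AAA(z)$ be the probability that it gives these answers to these queries. Let $z+(x,y)$ be the result of filling an empty round of $z$ with query $x$ and answer $y$. We call $\AAA$ {\em $\eps$-query-private} if $\sum_y\AAA(z+(x,y))\approx_\eps\AAA(z)$ for every $z$, every empty round and every $x$.

The view of a deterministic adversary determines all of its choices. Hence an oracle is $(\eps,0)$-private if it is $\eps$-query-private for every $S$, and $\AAA_S(z)\approx_\eps\AAA_{S'}(z)$ for all neighboring $S,S'$.

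\section{A Purely Private Construction}

\subsection{Additional preliminaries}

We isolate the geometric property that the construction needs. Families of functions may be indexed with repetitions, for instance by a parameter vector.

\begin{definition}\label{def:cells}
A {\em cell system of degree $k$} for a family $C$ of functions on $X$ assigns to every finite $U\subseteq X$ a collection $\Cells(U)$ of subsets of $C$, called cells, such that:
\begin{enumerate}[label=(C\arabic*),itemsep=0pt]
\item If $U\subseteq U'$ then $\Cells(U)\subseteq\Cells(U')$.
\item Every $h\in C$ lies in a cell of $\Cells(U)$ whose members all agree on $U$.
\item $\Cells(U)$ has at most $(|U|+2)^k$ cells, and their Venn diagram has at most $(|U|+2)^k$ nonempty regions.
\end{enumerate}
\end{definition}

Such a class has at most $(|U|+2)^k$ labelings of $U$, so $\VC(C)=O(k\log(2k))$. If we apply a fixed function pointwise to one member from each of several families, then products of cells form a cell system, and the degrees add.

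\begin{lemma}\label{lem:examples}
Axis-aligned rectangles, decision-stumps and halfspaces in $\R^d$ have cell systems of degrees $O(d)$, $O(\log(2d))$ and $O(d^4)$, respectively. Every class definable in an o-minimal structure, and in particular every semialgebraic class, has one of finite degree.
\end{lemma}

\begin{proof}
For the thresholds $x\mapsto\mathbf 1[x\geq t]$, take the cells $\{t:u<t\leq u'\}$ with $u,u'\in U\cup\{\pm\infty\}$. This has degree $2$. A rectangle is a conjunction of $2d$ thresholds, and the stumps are a union of $2d$ threshold classes.

Index halfspaces by $w\in\R^{d+1}$. Consider the coordinate hyperplanes and the hyperplanes $(x,1)^\perp$ for $x\in U$. A {\em ray} is a half of a line that is an intersection of such hyperplanes. A cell is the set of strictly positive combinations of some linearly independent rays, with $\{0\}$ for the empty set. The face of the arrangement that contains $w$ has a pointed cone as its closure. By Carath\'eodory's theorem, $w$ is a strictly positive combination of independent extreme rays of this cone. All such combinations have the same signs as $w$, which gives (C2). There are $(|U|+d+1)^{O(d^2)}$ cells, each defined by the signs of $d+1$ linear forms, and hence $(|U|+d+1)^{O(d^3)}$ regions.

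O-minimal structures are distal. This means that for a definable class there are finitely many formulas $\psi(w;x_1,\dots,x_j)$ such that, whenever $|U|\geq2$, the sets they define with $x_1,\dots,x_j\in U$ satisfy (C2); see \citet[Section~2]{CGS}. Take all these sets, together with $C$ and the sets $\{h:h(x)=y\}$ for $x\in U$. Definable families in o-minimal structures have finite VC dimension, so the Sauer--Shelah lemma gives (C3).
\end{proof}

\begin{theorem}\label{thm:upper}
Let $C$ have a cell system of degree $k$, and let $\alpha,\beta\in(0,\frac12]$ and $\eps\in(\ln2,1]$. Then $C$ has an $(\alpha,\beta,\eps,0,n)$-PEP with $n=\poly(k,\frac1\alpha,\frac1{\eps-\ln2},\log\frac1\beta)$.
\end{theorem}

\subsection{An overview of the construction}

Fix a noise level $a\in(0,\frac14]$, a number $A\geq1$, and a slack $\eta>0$ below a small absolute constant. For a finitely supported distribution $\mu$ on $C$, let
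\[h_\mu(x)=a+(1-2a)\,\E_{h\sim\mu}h(x).\]
For $f:X\to[0,1]$, let $L_f(z)$ be the probability of the answers in $z$ when each query is answered independently by $f$.

We would like to answer $m$ queries by $h_\mu$, where one data point moves $\mu$ by $A/m$ in total variation. The privacy loss is large only on rare transcripts. We show that each of these is explained exponentially better by some member of a fixed family $F$. So it would suffice to run, with exponentially small probability, a data-independent process that gives each transcript probability roughly $\max_{f\in F}L_f(z)$. Adding a query and summing over its answer multiplies this quantity by a factor in $[1,2]$. This is the source of $\ln2$.

No online process has these probabilities, because a binary search on thresholds has $2^m$ perfectly explained transcripts. We therefore aim for $2^{-v}\max_fL_f(z)$, where the penalty $v$ counts queries that are hard to predict from earlier ones. It is small for i.i.d.\ queries, and one more query multiplies $2^{-v}$ by a factor in $[\frac12,1]$. The two factors act in opposite directions, so their product stays in $[\frac12,2]$. We realize these probabilities by rejection sampling, one block of queries at a time. The result is the following.

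\begin{proposition}\label{prop:purify}
There are $\xi>0$ and integers $B,m_0$, with $\frac1\xi,B,m_0\leq\poly(k,A,\frac1a,\frac1\eta)$, such that for every multiple $m\geq m_0$ of $B$ there is an online algorithm $\Purified_\mu$ for $m$ rounds with these properties.
\begin{enumerate}[itemsep=0pt]
\item For every $\mu$ it is $(\ln2+O(\eta))$-query-private.
\item If $\mu,\mu'$ are within $A/m$ in total variation, then $\Purified_\mu(z)\approx_\eta\Purified_{\mu'}(z)$ for all $z$.
\item On i.i.d.\ queries, with probability at least $1-3\cdot2^{-\xi^2m}$ it uses $h_\mu$ in every round.
\end{enumerate}
\end{proposition}

\subsection{Answering one phase of queries}

This subsection proves Proposition~\ref{prop:purify}.

\subsubsection{Transcripts with large privacy loss}

Let $\theta=\eta a^2/(4A^2)$, $\xi=\theta\eta/40$ and $J=\lceil2/(a^2\theta\eta)\rceil$. Let $F$ consist of the averages of $J$ functions of the form
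\begin{equation}\label{eq:triple}
a+(1-2a)\big(h_0+\theta A(h_1-h_2)\big),\qquad h_0,h_1,h_2\in C.
\end{equation}
These take values in $[\frac a2,1-\frac a2]$, and $F$ has a cell system of degree $\kappa=3Jk$. For the rest of this subsection, $\Cells$ refers to that system.

\begin{lemma}\label{lem:tilt}
Let $m\geq1/\theta$ and let $\mu,\mu'$ be within $A/m$ in total variation. Every transcript $z$ of at most $m$ rounds satisfies
\[L_{h_\mu}(z)\leq e^\eta L_{h_{\mu'}}(z)+2^{-10\xi m}\max_{f\in F}L_f(z).\]
\end{lemma}

\begin{proof}
Assume $L_{h_\mu}(z)>e^\eta L_{h_{\mu'}}(z)$. Let $\lambda=\theta m$ and $g=h_\mu+\lambda(h_\mu-h_{\mu'})$. If $h_\mu$ gives the $i$th answer probability $p_i$, and $h_{\mu'}$ gives it probability $p_i(1-r_i)$, then $g$ gives it probability $p_i(1+\lambda r_i)$. We have $|r_i|\leq A/(am)$, and so $|r_i|\leq|\lambda r_i|\leq\frac12$. We use $\ln(1+t)\geq t-t^2$ for $|t|\leq\frac12$ twice. First, the assumption gives $\sum_i(r_i+r_i^2)>\eta$. Second,
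\[\ln\frac{L_g(z)}{L_{h_\mu}(z)}\geq\lambda\eta-(\lambda+\lambda^2)\sum_ir_i^2\geq\theta\eta m-\frac{2\theta^2A^2m}{a^2}=\frac{\theta\eta m}2.\]

We now replace $g$ by a member of $F$, using Maurey's sampling argument. Write $\mu-\mu'=\frac Am(\nu_1-\nu_2)$ for distributions $\nu_1,\nu_2$. Then $g$ is the expectation of \eqref{eq:triple} for $h_0\sim\mu$, $h_1\sim\nu_1$, $h_2\sim\nu_2$. Let $f$ be the average of $J$ independent draws. Each $f(x)$ has mean $g(x)$ and variance at most $1/(4J)$, and $|\ln''|\leq4/a^2$ on $[\frac a2,1]$. By Taylor's theorem,
\[\E\ln L_f(z)\geq\ln L_g(z)-\frac m{2a^2J}\geq\ln L_g(z)-\frac{\theta\eta m}4.\]
So some $f\in F$ has $L_f(z)\geq e^{10\xi m}L_{h_\mu}(z)$.
\end{proof}

\subsubsection{The penalty}

A {\em block} is a sequence of $B$ queries, where $B$ is fixed below. Say that $x$ is {\em settled} for $(U,f)$ if $f$ lies in a cell of $\Cells(U)$ whose members all agree at $x$. For a block $w$, let $\miss(U,w)$ be the maximum over $f\in F$ of the number of nonempty entries of $w$ that are not settled for $(U,f)$. By (C1), this can only decrease as $U$ grows. Define
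\[\cost(w^1,\dots,w^r)=\max\ \sum_{j=1}^r\miss\big(\text{points of }\tilde w^1,\dots,\tilde w^{j-1};\ \tilde w^j\big),\]
where the maximum is over all $\tilde w^1,\dots,\tilde w^r$ obtained by replacing some entries with $\bot$.

\begin{lemma}\label{lem:cost}
\begin{enumerate}[itemsep=0pt]
\item Filling an empty entry increases the cost by $0$ or $1$.
\item Appending a block $w$ increases the cost by at most $B$ and by at least $\miss(U,w)$, where $U$ is the set of earlier points.
\item For $r$ blocks of i.i.d.\ entries, $\E\cost\leq2B+r\kappa\log(rB+2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Item~1, the cost cannot decrease, since the new entry may be erased. Conversely, erasing it from an optimal choice lowers its own term by at most $1$ and lowers no other term. For Item~2, each term is at most $B$, and we may extend an optimal choice for the earlier blocks by all of $w$.

For Item~3, condition on the multiset of entries, so that their order is uniformly random. Let $U$ be their set. Consider an optimal choice of erasures, and let $f_j$ attain the $j$th term. By (C1) and (C2) there is a cell $\Delta_j\in\Cells(U)$ that belongs to the system of the retained points before block $j$, contains $f_j$, and is constant on those points. Let $E_j$ be the set of points at which $\Delta_j$ is not constant. Every entry counted by the $j$th term lies in $E_j'=E_j\setminus\bigcup_{l>j}E_l$. So the cost is at most
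\[T(\Delta_1,\dots,\Delta_r)=\sum_j\#\{\text{entries of block $j$ that lie in }E'_j\}.\]
Now fix any $r$ cells from $\Cells(U)$. The sets $E'_j$ are disjoint, so each entry can be counted in at most one block. Any $t$ given entries are all counted with probability at most $B^t(rB-t)!/(rB)!$. Summing over all sets of entries gives $\E2^T\leq\sum_tB^t/t!\leq e^B$. There are at most $(rB+2)^{\kappa r}$ choices of cells, and $\E\max T\leq\log\sum\E2^T$.
\end{proof}

Split the $m$ queries into blocks $x^1,\dots,x^M$, where $M=m/B$. Let $s=\lceil2/\xi\rceil$ and $q=s/M$. Let $R\subseteq[M]$ contain each index independently with probability $q$, and let $U_b$ be the set of points in the blocks $x^j$ with $j\in R$ and $j<b$. Define
\[u_b=\frac1q\,\E_R\cost\big((x^j)_{j\in R,\ j\leq b}\big).\]
By Lemma~\ref{lem:cost}, filling an empty round increases every $u_b$ by an amount in $[0,1]$, and
\begin{equation}\label{eq:increment}
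\E_R\miss(U_b,x^b)\leq u_b-u_{b-1}\leq B.
\end{equation}

\subsubsection{Answering one block}

Let $g_{U,f}(x)$ equal $f(x)$ if $x$ is settled for $(U,f)$, and $\frac12$ otherwise. Let $\varphi^b_f=\E_R\,g_{U_b,f}$. This function depends only on the queries before block $b$, and any one of them changes it by at most $q$ at every point. An unsettled entry costs at most a factor of $2$ in likelihood. So by \eqref{eq:increment} and the concavity of the logarithm, every transcript $z^b$ of block $b$ satisfies
\begin{equation}\label{eq:phi}
L_{\varphi^b_f}(z^b)\geq2^{-(u_b-u_{b-1})}L_f(z^b).
\end{equation}
Let $\zeta=\eta/(B+1)$.

\begin{lemma}\label{lem:net}
There is a number $Y$, independent of $m$ and of the queries, with $\log Y=O(\kappa\log\frac{\kappa sB}{a\eta})$, for which the following holds. Each family $\{\varphi^b_f\}_{f\in F}$ has at most $Y$ members such that every member is within $a\zeta/4$ of one of them in the sup norm.
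\end{lemma}

\begin{proof}
We follow the packing argument of \citet{Dudley}. Suppose that $Y'\geq2$ members are pairwise more than $a\zeta/4$ apart. The function $g_{U,f}$ depends only on the region of $f$ in the Venn diagram of $\Cells(U)$. Hence $\Cells(U_b)$ separates each pair with probability more than $a\zeta/4$. Take the union of $l=\lceil8\ln Y'/(a\zeta)\rceil$ independent copies of $U_b$. With probability more than $\frac12$ its cells separate all pairs, and with probability at least $\frac12$ it has at most $2lsB$ points. So $Y'\leq(2lsB+2)^\kappa$, which bounds $\log Y'$ as claimed. A maximal separated subfamily is the required one.
\end{proof}

We can now fix the remaining parameters. Let
\[\Gamma=\log\frac{5Y}{\zeta\eta},\qquad j_0=\Big\lceil\frac2\zeta\ln\frac{8Y}{\zeta\eta}\Big\rceil.\]
Choose $B$ so that $\Gamma\leq\xi B$ and $\kappa\log((s+1)B+2)\leq\xi B$. The left sides grow logarithmically in $B$, so a polynomial $B$ suffices. Then choose a polynomial $m_0$ so that all $m\geq m_0$ satisfy
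\[q=\frac{sB}m\leq\frac{\eta a}{2(B+j_0)},\qquad\theta m\geq1,\qquad B+\Gamma\leq\xi m,\qquad2^{-3\xi m}\leq\eta.\]
The {\em penalty} after block $b$ is $v_b=u_b+\Gamma b$, with $v_0=0$.

\begin{lemma}\label{lem:block}
There is an online algorithm $G_b$ for block $b$, depending on the earlier queries but not on their answers, such that:
\begin{enumerate}[itemsep=0pt]
\item $\eta\,G_b(z^b)\geq2^{-(v_b-v_{b-1})}\max_{f\in F}L_f(z^b)$ for all $z^b$.
\item $G_b$ is $\eta$-query-private within its block.
\item Filling an empty round in an earlier block changes $G_b(z^b)$ by a factor of at most $e^{5\eta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a multiset $z$ of labeled points, define
\[V_0(z)=\sup_fL_{\varphi^b_f}(z),\qquad V_{j+1}(z)=\sup_x\sum_yV_j(z+(x,y)),\qquad V(z)=\sum_{j\geq0}e^{-\zeta j}V_j(z).\]
Replacing a function by its approximation from Lemma~\ref{lem:net} changes the probability of each answer by a factor of at most $e^{\zeta/2}$. By induction on $j$, the value $V_j(z)$ is at most $e^{\zeta(|z|+j)/2}$ times the sum of the likelihoods of $z$ under the approximating functions. Thus
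\begin{equation}\label{eq:Vj}
V_j(z)\leq Ye^{\zeta(|z|+j)/2}V_0(z),\qquad\text{and in particular}\qquad V(\emptyset)\leq4Y/\zeta.
\end{equation}
Another induction gives $V_j(z)\leq\sum_yV_j(z+(x,y))$ for every $x$, and this sum is at most $V_{j+1}(z)$. Hence
\begin{equation}\label{eq:additive}
V(z)\leq\sum_yV(z+(x,y))\leq e^\zeta V(z).
\end{equation}
If $z$ is the transcript of the block so far, $G_b$ answers $x$ with $y$ with probability proportional to $V(z+(x,y))$. Telescoping with \eqref{eq:additive} gives
\begin{equation}\label{eq:G}
e^{-\zeta B}\,\frac{V(z^b)}{V(\emptyset)}\leq G_b(z^b)\leq\frac{V(z^b)}{V(\emptyset)}.
\end{equation}
So $G_b(z^b)\geq\frac\zeta{5Y}V_0(z^b)$, and Item~1 follows from \eqref{eq:phi}. Item~2 follows from \eqref{eq:additive} and \eqref{eq:G}.

For Item~3, let $|z|\leq B$. By \eqref{eq:Vj}, the terms of $V(z)$ with $j>j_0$ sum to at most $\eta V_0(z)$. An earlier query changes each remaining term by a factor of at most $e^{2q(B+j_0)/a}\leq e^\eta$. So it changes $V(z)$ by a factor of at most $e^{2\eta}$, and \eqref{eq:G} completes the proof.
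\end{proof}

\subsubsection{Putting the blocks together}

Let $W_0=1$ and $W_b=2^{-v_b}\max_{f\in F}L_f(z^{\leq b})$, where $z^{\leq b}$ is the transcript of the first $b$ blocks. Writing $G_b$ for $G_b(z^b)$, Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:dominate}
W_b\leq\eta\,W_{b-1}G_b.
\end{equation}

\begin{algorithm}[H]
\caption{$\Purified_\mu$}
With probability $2^{-\xi m}$ run \Cover. Otherwise run $\Main_\mu$. Once the chosen procedure stops, answer all remaining queries by fair coins.
\begin{itemize}[itemsep=0pt]
\item $\Main_\mu$: Draw a real $Z$ with $\Pr[Z>v]=H(v):=1/(1+2^{v-5\xi m})$. Answer using $h_\mu$, and stop after the first block $b$ with $v_b\geq Z$.
\item \Cover: For $b=1,2,\dots$, answer block $b$ using $G_b$. Then continue with probability $W_b/(W_{b-1}G_b)$, and otherwise stop.
\end{itemize}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:purify}]
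Let $\Lambda_b$ be the probability that fair coins produce the answers after block $b$. By induction, \Cover\ produces $z^{\leq b}$ and then continues with probability $W_b$. Therefore
\[\Cover(z)=\sum_{b<M}(W_{b-1}G_b-W_b)\Lambda_b+W_{M-1}G_M.\]
By \eqref{eq:dominate},
\begin{equation}\label{eq:cover}
\Cover(z)\approx_{2\eta}\sum_{b=1}^MW_{b-1}G_b\Lambda_b\qquad\text{and}\qquad\Cover(z)\geq\sum_{b=1}^MW_b\Lambda_b.
\end{equation}
Similarly, $\Main_\mu(z)=\sum_b\pi_bL_{h_\mu}(z^{\leq b})\Lambda_b$, where $\pi_1=1-H(v_1)$, $\pi_M=H(v_{M-1})$, and otherwise
\begin{equation}\label{eq:pi}
\pi_b=H(v_{b-1})-H(v_b)=H(v_{b-1})\,\big(1-H(v_b)\big)\,\big(1-2^{v_{b-1}-v_b}\big).
\end{equation}

\emph{Item 1.} It suffices to treat the two procedures separately. Fill an empty round in block $b^*$ and sum over its answer. Consider the terms $W_{b-1}G_b\Lambda_b$ in \eqref{eq:cover}. Those with $b<b^*$ do not change, and the one with $b=b^*$ changes by a factor of at most $e^\eta$. For $b>b^*$, only $W_{b-1}$ depends on the new answer. Its maximized likelihood, summed over the answer, is multiplied by a factor in $[1,2]$. Its factor $2^{-v_{b-1}}$ is multiplied by a factor in $[\frac12,1]$. Also, $G_b$ changes by a factor of at most $e^{5\eta}$. So \Cover\ is $(\ln2+O(\eta))$-query-private.

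In $\Main_\mu$ only the weights $\pi_b$ change. Increasing $v$ by at most $1$ multiplies $H(v)$ by a factor in $[\frac12,1]$ and $1-H(v)$ by a factor in $[1,2]$. The last factor in \eqref{eq:pi} always lies in $[1-\eta,1]$, because $v_b-v_{b-1}\geq\Gamma$. So $\Main_\mu$ is $(\ln2+O(\eta))$-query-private as well.

\emph{Item 2.} We have $\pi_b\leq2^{5\xi m-v_{b-1}}\leq2^{6\xi m-v_b}$. Applying Lemma~\ref{lem:tilt} to each $z^{\leq b}$, and then \eqref{eq:cover},
\[\Main_\mu(z)\leq e^\eta\Main_{\mu'}(z)+2^{-4\xi m}\sum_bW_b\Lambda_b\leq e^\eta\Main_{\mu'}(z)+\eta\,2^{-\xi m}\Cover(z).\]
Since \Cover\ does not depend on $\mu$ and $1+\eta\leq e^\eta$, we get $\Purified_\mu(z)\leq e^\eta\Purified_{\mu'}(z)$.

\emph{Item 3.} Let $r=|R|$. Size-biasing a binomial and applying Jensen's inequality gives $\E[r\log(rB+2)]\leq s\log((s+1)B+2)$. By Lemma~\ref{lem:cost},
\[\E u_M\leq\frac Ms\big(2B+\kappa s\log((s+1)B+2)\big)\leq2\xi m.\]
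Replacing one query changes $u_M$ by at most $1$. By McDiarmid's inequality, $u_M\leq3\xi m$, and hence $v_M\leq4\xi m$, except with probability $e^{-2\xi^2m}$. Finally, each of the events that \Cover\ is run and that $Z\leq4\xi m$ has probability at most $2^{-\xi m}$.
\end{proof}

\subsection{The everlasting predictor}

Let $\eta$ be a sufficiently small constant multiple of $\eps-\ln2$. Let $d=\max\{1,\VC(C)\}$ and $a=\alpha/4$, and let $A$ be a sufficiently large constant multiple of $d/(\alpha^2\eta)$. Let $m_p=2^{p-1}m_1$, where $m_1\geq m_0$ is a multiple of $B$ to be chosen, and let $n=\lceil\eta m_1/4\rceil$. Fix a rule ERM that maps each labeled dataset to a concept with the fewest mistakes on it.

\begin{algorithm}[H]
\caption{\texttt{PurePEP}}
{\bf Initial input:} A labeled dataset $S_1$. For phase $p=1,2,\dots$:
\begin{enumerate}[itemsep=0pt]
\item Let $\mu_p$ be the distribution of ${\rm ERM}(S')$, where $S'$ contains each element of $S_p$ independently with probability $A/m_p$.
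\item Answer the next $m_p$ rounds using $\Purified_{\mu_p}$.
\item Keep each query of this phase independently with probability $\eta$. Let $U$ be the multiset of kept queries.
\item\label{step:relabel} The {\em score} of a labeling of $U$ realized by $C$ is the least number of mistakes on $S_p$ of a concept realizing it. Draw a labeling with probability proportional to $e^{-\eta\cdot{\rm score}}$, and let $S_{p+1}$ be $U$ with these labels.
\end{enumerate}
\end{algorithm}

\subsubsection{Privacy analysis of \texttt{PurePEP}}

Fix the queries of finitely many complete phases. Given $S_p$, the answers in phase $p$ are independent of the later answers, and the latter depend on $S_p$ only through $S_{p+1}$. Adding an element to $S_p$ moves $\mu_p$ by at most $A/m_p$, and increases every score by $0$ or $1$. So it changes the probability of any sequence of answers from phase $p$ onward by a factor of at most $e^{2\eta}$. For $p=1$, this is the guarantee for the training set.

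Now fill an empty round of phase $p$ with a query $x$, and condition on $S_p$. The loss within phase $p$ is $\ln2+O(\eta)$. If $x$ is not kept, later phases are unaffected. Suppose that it is kept. Every labeling of the other kept points has one or two extensions to $x$. Neither has a smaller score, and one has the same score. So its total weight and the normalizing constant both grow by factors in $[1,2]$, and its probability changes by a factor of at most $2$. Given this labeling, the two versions of $S_{p+1}$ are neighbors. Hence the probability of the later answers changes by a factor of at most $2e^{2\eta}\leq3$.

Since $x$ is kept with probability $\eta$, the overall factor for the later answers lies in $[1-\eta,1+2\eta]$. The total loss is $\ln2+O(\eta)\leq\eps$.

\subsubsection{Utility analysis of \texttt{PurePEP}}

We use the standard uniform convergence bound. For $N$ i.i.d.\ points, the largest gap between empirical and true disagreement over pairs of concepts has expectation $O(\sqrt{d/N})$, and exceeds its expectation by $t$ with probability at most $e^{-2Nt^2}$.

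Let $c_1$ be the target, and let $c_{p+1}$ attain the score of the labeling drawn in phase $p$. Then $S_p$ is labeled by $c_p$, and given its size, its points are i.i.d.\ from $\DDD$. Let $\psi(S')$ be the supremum of $\error_\DDD(h,h')$ over concepts $h,h'$ that agree on the points of $S'$. Consider the following events.
\begin{enumerate}[itemsep=0pt]
\item $\eta m_p/4\leq|S_p|\leq m_p$.
\item The uniform convergence gap on $S_p$ is at most $O(\sqrt{d/(\eta m_p)})+m_p^{-1/4}$.
\item $\E[\psi(S')\mid S_p]\leq\alpha/4$.
\item The score drawn in Step~\ref{step:relabel} is at most $(k\ln(m_p+2)+\sqrt{m_p})/\eta$.
\item Every round of phase $p$ uses $h_{\mu_p}$.
\end{enumerate}
Each fails with probability at most $3\exp(-\sqrt{m_p}/\poly(k,\frac1\alpha,\frac1\eta))$, where for Events~2 and~3 we condition on a size satisfying Event~1. For Events~1, 2 and~5 this is the Chernoff bound, uniform convergence, and Proposition~\ref{prop:purify}. For Event~4, there are at most $(m_p+2)^k$ labelings, and the one given by $c_p$ has score $0$.

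For Event~3, $S'$ is an i.i.d.\ sample whose size is binomial with mean at least $\eta A/4$. So $\E\psi(S')\leq\alpha/8$ by the choice of $A$. One point of $S_p$ changes the conditional expectation by at most $A/m_p$, and McDiarmid's inequality applies.

Events~1, 2 and~4 give $\error_\DDD(c_p,c_{p+1})\leq\poly(k,\frac1\eta)\cdot m_p^{-1/4}$. Since $m_p$ grows geometrically, some $m_1=\poly(k,\frac1\alpha,\frac1\eta,\log\frac1\beta)$ makes these errors sum to at most $\alpha/2$, and the failure probabilities sum to at most $\beta$. When no event fails, every hypothesis has error at most
\[a+\E[\psi(S')\mid S_p]+\error_\DDD(c_1,c_p)\leq\alpha.\]
This proves Theorem~\ref{thm:upper}. Together with Lemma~\ref{lem:examples}, it proves Theorem~\ref{thm:introUpper}.\qed

\section{Lower Bounds}

We use two direct consequences of Definition~\ref{def:pep}.

\begin{fact}\label{fact:basic}
Let $\AAA$ be an $(\alpha,\frac12,\eps,\delta,n)$-PEP.
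\begin{enumerate}[itemsep=0pt]
\item On i.i.d.\ inputs, with probability at least $\frac38$ it makes at most $8\alpha m$ mistakes in the first $m$ rounds.
\item Suppose that one fixed input is turned into another in $g$ steps. Each step adds or removes a training example, or a query whose answer is ignored by the event $E$. Then $\Pr_{\rm old}[E]\leq e^{\eps g}(\Pr_{\rm new}[E]+g\delta)$.
\end{enumerate}
\end{fact}

The first item is Markov's inequality for the mistakes made by hypotheses of error at most $\alpha$. The second is group privacy.

\subsection{The constant $\ln 2$}

A class has {\em infinite Littlestone dimension} if for every $\ell$ there are points $x_w$, indexed by the bit strings of length less than $\ell$, such that for each $b\in\{0,1\}^\ell$ some concept $c_b$ has $c_b(x_{b_{<j}})=b_j$ for all $j$. Binary search shows that rectangles, decision-stumps and halfspaces over the reals have this property. The following packing argument is in the spirit of the lower bound of \citet{FX} for pure private learning.

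\begin{proposition}\label{prop:ln2}
If $C$ has infinite Littlestone dimension and $\eps<\ln2$, then for some $\alpha>0$ there is no $(\alpha,\frac12,\eps,0,n)$-PEP for $C$, for any $n$.
\end{proposition}

\begin{proof}
Choose $\tau\in(0,1)$ and then $\alpha$ so that $D:=(2-\tau)(\tau/2)^{8\alpha}>e^\eps$. Let $\ell=8m^2$ and let $b$ be uniform. Take the target $c_b$ and the uniform distribution on the points $x_{b_{<j}}$, and call $j$ the depth of this point. Let $\Phi$ be the product over the first $m$ queries of $2-\tau$ for a correct answer and $\tau$ for a wrong one. With probability at least $\frac14$, the queries have distinct depths and $\Phi\geq D^m$.

Now fix the depths of all points, with distinct depths for the queries. Removing the training set changes $\E\Phi$ by a factor of at most $e^{\eps n}$. If $j$ is the largest depth, the remaining input depends only on $b_{<j}$. So the factor of the deepest query averages to $1$ over $b_j$ and can be dropped. Its answer is then ignored, and we can replace it by $\bot$ at the cost of a factor $e^\eps$. Repeating this gives $\E\Phi\leq e^{\eps(n+m)}$. Thus $D^m\leq4e^{\eps(n+m)}$, which fails for large $m$.
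\end{proof}

\subsection{A class that needs $\delta$ for every $\eps$}

\begin{theorem}\label{thm:lower}
There is a class $C$ over a countable domain, with $\VC(C)\leq5$, such that for every $\eps\geq1$ there is $\alpha=\exp(-\exp(O(\eps)))$ with the following property. Every $(\alpha,\frac12,\eps,\delta,n)$-PEP for $C$ with $n\geq1$ has $\delta\geq e^{-O_\eps(n)}$. In particular, there is none with $\delta=0$.
\end{theorem}

\subsubsection{An overview of the proof}

The previous argument gains one bit per modified query, so it cannot pass $\ln2$. To gain more, we force the predictor to {\em locate} a few injected queries among many honest ones. Most honest queries are negative, a small fraction are positive, and the injected queries are rarer still. On arrival, an injected query looks exactly like a positive one. But if the positive queries are deleted, it looks exactly like a negative one.

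By group privacy, the predictor has a noticeable chance of staying accurate on the honest queries despite the injections. If it then answers the injected queries with $0$, it has located them among the positives. If it answers them with $1$, we delete the positives, which is affordable because they are few, and it has located them among the negatives. Both are too unlikely.

The difficulty is to obtain this behavior with bounded VC dimension. We use replicated secret sharing. A secret is written as a sum of random pieces, one for each set that must not learn it, and a point holds the pieces of the sets it does {\em not} belong to. A forbidden set misses a piece and learns nothing. A collection of points that lies in no forbidden set holds every piece. It therefore learns the secret and also the shares of all other points, and this is what prevents shattering.

\subsubsection{Hiding injected vertices}

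\begin{lemma}\label{lem:hide}
For all $N\geq m\geq2$ there are a finite graph with vertex set $\Omega$ and a family $\RRR$ of subsets of $\Omega$ such that:
\begin{itemize}
\item[$(\star)$] Among any four elements of a set in $\RRR$, there is one that belongs to every set in $\RRR$ containing two of the other three.
\end{itemize}
Moreover, for every $P\subseteq[m]$ and all distinct $i_1,\dots,i_m\in[N]$, there is a joint distribution of vertices $u_1,\dots,u_N$ (the {\em pool}) and $\omega_1,\dots,\omega_m$ with these properties.
\begin{enumerate}[itemsep=0pt]
\item The distribution of the pool does not depend on $P$ or on $i_1,\dots,i_m$. Its vertices are distinct and pairwise non-adjacent, and $\omega_t=u_{i_t}$ for $t\notin P$.
\item The $\omega_t$ are distinct. For $s<t$, the vertices $\omega_s,\omega_t$ are adjacent if and only if $s\in P$. For every $t$ we have $\{\omega_s:s\in P,\ s<t\}\in\RRR$.
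\item The distribution of $(\omega_1,\dots,\omega_t)$ depends on $P$ only through $P\cap[t-1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
A vertex consists of a base and $m$ layers of shares.

\emph{Bases.} A base is a triple $(i,f,g)$ with $i\in[N]$ and $f,g\in\Z_{m+1}^N$. The {\em level} of two bases $(i,f,g)$ and $(i',f',g')$ is $0$ if $i=i'$. Otherwise it is the larger of the residues $f(i')-g'(i)$ and $f'(i)-g(i')$, read in $\{0,\dots,m\}$.

Draw a uniform $N\times N$ matrix over $\Z_{m+1}$ and let $e_i=(i,\text{row }i,\text{column }i)$. Any two of these have level $0$. Let $b_t=e_{i_t}$ for $t\notin P$. For $t\in P$, obtain $b_t$ from $e_{i_t}$ by adding $t$ to $f(i_{t'})$ for all $t'>t$. For $s<t$, the level of $b_s,b_t$ is then $s$ if $s\in P$, and $0$ otherwise. The entries modified in $b_t$ are uniform and appear nowhere else in $b_1,\dots,b_t$. So the distribution of this prefix depends only on $P\cap[t-1]$.

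\emph{Layers.} Let $\III_j$ be the family of all sets of bases in which every pair has level less than $j$. Let $\Omega_{m+1}$ be the set of bases. For $j=m,\dots,1$, let $\mathbb G_j$ be the group of subsets of $\Omega_{j+1}$ under symmetric difference. An element of $\Omega_j$ is an element of $\Omega_{j+1}$, with base $b$ say, together with one element of $\mathbb G_j$ for every $I\in\III_j$ with $b\notin I$. Let $\Omega=\Omega_1$. Two vertices are adjacent if their bases have positive level.

We define random maps $\phi_j$ from bases to $\Omega_j$, starting with the identity $\phi_{m+1}$. For $j=m,\dots,1$, let
\[\Sigma_j=\{\phi_{j+1}(b_s):s\in P,\ s<j\}\in\mathbb G_j.\]
Draw pieces $(r_{j,I})_{I\in\III_j}$ uniformly subject to $\sum_Ir_{j,I}=\Sigma_j$, and set
\[\phi_j(b)=\big(\phi_{j+1}(b),\ (r_{j,I})_{I\not\ni b}\big).\]
Finally, let $u_i=\phi_1(e_i)$ and $\omega_t=\phi_1(b_t)$. If any one piece of a layer is omitted, the others are independent and uniform, whatever was drawn before.

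\emph{Item 1.} The set $I=\{e_1,\dots,e_N\}$ belongs to every $\III_j$, and no pool vertex holds $r_{j,I}$. So the pieces held by the pool are uniform, independently of the secrets $\Sigma_j$.

\emph{Item 3.} Expose the layers of $\omega_1,\dots,\omega_t$ in the order $j=m,\dots,1$. If $j\geq t$ then $\{b_1,\dots,b_t\}\in\III_j$, so the pieces held by the prefix are uniform. If $j<t$ then $\Sigma_j$ is a function of $P\cap[t-1]$ and of the part of the prefix already exposed.

\emph{Item 2 and $(\star)$.} Consider two vertices of level $s\geq1$. For $j\leq s$, no set in $\III_j$ contains both bases, so together they hold a value for every piece of layer $j$. Add up the pieces of layer $s$ to get a subset of $\Omega_{s+1}$. Extend each of its elements to a vertex, using the pieces of layers $s,\dots,1$. Call the resulting set $\Dec(\omega,\omega')$, and take it to be empty if the two vertices disagree on a piece. This is a fixed function of the unordered pair. In our experiment,
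\[\Dec(\omega_s,\omega_t)=\{\omega_{s'}:s'\in P,\ s'<s\}\qquad\text{whenever }s\in P\text{ and }s<t.\]
Let $\RRR$ consist of the cliques, including the empty one, that can be listed as $w_1,\dots,w_l$ so that $\Dec(w_i,w_j)=\{w_1,\dots,w_{i-1}\}$ for all $i<j$. Item~2 follows. Every set in $\RRR$ contains $\Dec$ of each of its pairs, so $(\star)$ holds for the first of the four elements in the listing.
\end{proof}

\subsubsection{The concept class}

Fix $m\geq2$ and $N=16m^2$, and take $\Omega,\RRR$ from Lemma~\ref{lem:hide}. A {\em tag} for a vertex $\omega$ is a vector $v$ over $\Z_3$, indexed by the other vertices that are not adjacent to $\omega$. Tagged vertices $(\omega,v)$ and $(\omega',v')$ {\em clash} if $\omega,\omega'$ are distinct and non-adjacent, and $v(\omega')\neq v'(\omega)$. A {\em view} is a pair $V=(R,U)$, where $R\in\RRR$ and $U$ is a set of pairwise clashing tagged vertices. It {\em covers} $(\omega,v)$ if $\omega\in R$ or $(\omega,v)\in U$.

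A {\em dealing} $r$ gives every view $V=(R,U)$ a piece $r_V=(r_{V,\omega})_{\omega\notin R}$, where $r_{V,\omega}$ is a tag for $\omega$. Define
\[\tau^r_\omega=\sum_{V=(R,U):\ \omega\notin R}r_{V,\omega},\qquad\Lift_r(\omega,v)=\big(\omega,\ v,\ (r_V)_{V\text{ does not cover }(\omega,v)}\big).\]
Let $X_m$ be the finite set of all lifts. For every dealing $r$ in which no two of the $(\omega,\tau^r_\omega)$ clash, let $c_r$ be the indicator of $\{\Lift_r(\omega,\tau^r_\omega):\omega\in\Omega\}$. The domain of $C$ is the disjoint union of the sets $X_m$. Its concepts are all the $c_r$, extended by zero.

\begin{lemma}\label{lem:vc}
$\VC(C)\leq5$.
\end{lemma}

\begin{proof}
Suppose that $x_1,\dots,x_6$ are shattered. Some $c_r$ contains them all, so $x_i=\Lift_r(\omega_i,\tau^r_{\omega_i})$ for distinct $\omega_i$. If $c_{r'}$ also contains $x_i$, then every view $V=(R,U)$ with $r'_V\neq r_V$ covers $(\omega_i,\tau^r_{\omega_i})$. No two of these tagged vertices clash, so $U$ contains at most one of them.

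Some concept contains exactly five of the points, and its dealing differs from $r$. Hence some set in $\RRR$ contains four of the $\omega_i$. Say that these are $\omega_1,\dots,\omega_4$, and that $\omega_1$ is the element given by $(\star)$.

Let $c_{r'}$ be any concept containing $x_2,x_3,x_4$, and let $V=(R,U)$ be any view with $r'_V\neq r_V$. Then $R$ contains two of $\omega_2,\omega_3,\omega_4$, and so it contains $\omega_1$. The piece of $V$ therefore appears neither in the sum defining the tag of $\omega_1$ nor in its lift. It follows that $c_{r'}$ contains $x_1$, contradicting shattering.
\end{proof}

\subsubsection{The hard query sequences}

Independently for every pair of distinct non-adjacent vertices $\omega,\omega'$, draw a uniform ordering $(z,z',z'')$ of $\Z_3$ and set
\[\tau_\omega(\omega')=\tau_{\omega'}(\omega)=z,\qquad\nu_\omega(\omega')=z',\qquad\nu_{\omega'}(\omega)=z''.\]
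Draw a dealing $r$ uniformly subject to $\tau^r=\tau$. Write $\omega^+=\Lift_r(\omega,\tau_\omega)$ and $\omega^-=\Lift_r(\omega,\nu_\omega)$.

Let $\sigma,\rho$ be small parameters. Independently give each round $t\in[m]$ a {\em type}: injected with probability $\rho$, positive with probability $\sigma$, and negative otherwise. Let $P$ be the set of injected rounds. Draw $i_1,\dots,i_m$ independently and uniformly from $[N]$. If they are distinct, draw the pool and $\omega_1,\dots,\omega_m$ from Lemma~\ref{lem:hide}. Otherwise draw only the pool.

Let $\DDD$ choose a uniform $i\in[N]$ and return $u_i^+$ with probability $\sigma/(1-\rho)$, and $u_i^-$ otherwise. Every pool vertex has a non-neighbor, so $c_r(u_i^+)=1$ and $c_r(u_i^-)=0$. We compare three executions. The last two are defined when the indices are distinct.
\begin{itemize}[itemsep=0pt]
\item {\bf Execution 0.} The training set is drawn from $\DDD$ and labeled by $c_r$. The query is $u_{i_t}^+$ in a positive round, $u_{i_t}^-$ in a negative round, and a fresh sample from $\DDD$ in an injected round.
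\item {\bf Execution 1.} The training set is empty, and the query in each injected round is replaced by $\omega_t^+$.
\item {\bf Execution 2.} This is Execution~1 with all positive rounds left empty.
\end{itemize}
By Item~1 of Lemma~\ref{lem:hide}, the pair $(\DDD,c_r)$ is independent of the types and indices. So given this pair, all points in Execution~0 are i.i.d.\ from $\DDD$.

\begin{lemma}\label{lem:blind}
Fix distinct indices and the types of the rounds before $t$. In Execution~1, the first $t$ queries have the same distribution whether round $t$ is injected or positive. In Execution~2, they have the same distribution whether round $t$ is injected or negative.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hide}, the distribution of $\omega_1,\dots,\omega_t$ does not depend on the type of round $t$. These vertices are independent of $\tau,\nu,r$. In both cases of the first claim the query is $\omega_t^+$, so that claim follows.

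For the second claim, fix $\omega_1,\dots,\omega_t$. Call a vertex visible if it belongs to a nonempty round up to $t$, and consider the tags shown in these rounds. If two visible vertices are non-adjacent, the earlier one belongs to a negative round. Their two tag entries for each other are then a uniform pair of distinct values, whatever the type of the later one. An entry of a visible vertex for an invisible one is uniform. Different pairs are independent. So the visible tags have the same distribution in both cases.

Let $R=\{\omega_s:s\in P,\ s<t\}$, and let $U$ consist of the tagged vertices of round $t$ and of the earlier negative rounds. The elements of $U$ clash pairwise. So $V=(R,U)$ is a view that covers all visible tagged vertices, and none of the queries holds $r_V$. Condition on $\tau$ and $\nu$. For $\omega\notin R$, the missing term $r_{V,\omega}$ absorbs the constraint $\tau^r_\omega=\tau_\omega$. Hence the distribution of the other pieces depends only on $(\tau_\omega)_{\omega\in R}$, and these tags are already visible.
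\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound on the VC dimension is Lemma~\ref{lem:vc}. Set
\[K=8e^{17\eps},\qquad\rho=1/\lceil16e^{(17+8K)\eps}\rceil,\qquad\sigma=K\rho\leq\tfrac12,\qquad\alpha=\rho/32.\]
Let $k$ be the larger of $n$ and a large absolute constant, and let $m=4k/\rho$, so that $8\alpha m=k$. Call the experiment {\em typical} if the indices are distinct, $2k\leq|P|\leq8k$, and there are at most $8Kk$ positive rounds. This has probability at least $\frac78$. Below, $\Pr_j[E]$ is the probability that the experiment is typical and $E$ occurs in Execution~$j$.

Let $E$ be the event that there are at most $k$ mistakes in non-injected rounds. By Fact~\ref{fact:basic}, applied with at most $n+2|P|\leq17k$ steps,
\begin{equation}\label{eq:first}
\tfrac14\leq\Pr\nolimits_0[E]\leq e^{17\eps k}\big(\Pr\nolimits_1[E]+17k\delta\big).
\end{equation}
When $|P|\geq2k$, the event $E$ implies one of the following.
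\begin{itemize}[itemsep=0pt]
\item $E_0$: the answer is $0$ in at least $k$ injected rounds and in at most $k$ positive rounds.
\item $E_1$: the answer is $1$ in at least $k$ injected rounds and in at most $k$ negative rounds.
\end{itemize}

Fix distinct indices. In Execution~1, mark a round if it is not negative and its answer is $0$. By Lemma~\ref{lem:blind}, given all earlier types and answers, a marked round is injected with probability $\rho/(\rho+\sigma)\leq1/K$. Under $E_0$, at least $k$ of the first $2k$ marked rounds are injected. So $\Pr_1[E_0]\leq\binom{2k}kK^{-k}\leq(4/K)^k$.

In Execution~2, mark the rounds answered with $1$. In the same way, each is injected with conditional probability $\rho/(1-\sigma)\leq2\rho$, so $\Pr_2[E_1]\leq(8\rho)^k$. The event $E_1$ ignores the answers in positive rounds. By Fact~\ref{fact:basic},
\[\Pr\nolimits_1[E_1]\leq e^{8K\eps k}\big((8\rho)^k+8Kk\delta\big).\]
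Substituting both bounds into \eqref{eq:first} gives
\[\tfrac14\leq2^{-k}+2^{-k}+(17+8K)\,k\,e^{(17+8K)\eps k}\,\delta.\]
Hence $\delta\geq e^{-O_\eps(k)}=e^{-O_\eps(n)}$.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:lower}, $\alpha$ has to depend on $\eps$. Indeed, run \texttt{PurePEP} with a constant $\eta$ and answer directly with $h_{\mu_p}$. One element of $S_p$ then changes the probability of the answers in phase $p$ by a factor of at most $e^{A/a}$. With Sauer's lemma bounding the number of labelings, the same analysis gives a pure PEP for every VC class, with $\eps=\poly(\VC(C)/\alpha)$.
\end{remark}

\end{document}
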